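# Spectral gaps and the speed of successive approximations in stationary Markovian decision problems

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In an undiscounted Markovian decision problem the average costs $g$ and the bias are usually approximated by means of the minimal $n$-period costs $V_n$. For a single uniformly ergodic chain the error decays geometrically, at a rate bounded by the largest modulus of a spectral value other than 1. Wijngaard [14] proves that a sensitive optimal strategy exists if the strategies form a compact family with the product property and satisfy one common spectral bound $\rho<1$. He closes by pointing to the convergence of $V_n-ng$. We determine how far his theorem can be improved to a statement on the rate $r$ of this convergence.

For finitely many states and a *unique* optimal strategy, Morton and Wecker [8] bound the rate by the subdominant eigenvalue of that strategy; see also [9]. Sensitive optimality, however, matters only when several strategies are average optimal. In that case Schweitzer and Federgruen [13] show that convergence in a finite model is geometric, and contraction conditions are given in [3]. Lee [7] works with the joint spectral radius of the transition matrices modulo constants, and notes that ergodicity of each strategy does not make this radius smaller than one. For nonnegative matrices with the product property the joint spectral radius equals the largest individual spectral radius (Blondel and Nesterov [2]), but nonnegativity is lost modulo constants. None of these results bounds $r$ in terms of $\rho$ without uniqueness.

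We consider problems in which every strategy is aperiodic and has one ergodic set, and prove the following.

- On a countable state space the spectrum gives no bound below 1. Every $r\in(0,1)$ occurs in a problem with two strategies, both with spectrum $\{0,1\}$.
- On $N$ states, if the bound $\rho$ holds for the randomized stationary strategies as well, the worst rate is of exact order $\min\{1,\rho N/\log N\}$ for large $N$. It tends to 1 when $\rho N/\log N\to\infty$.
- On $N$ states, without any assumption on randomized strategies, $r\le 500\rho N\sqrt{\log N}$.

The examples are periodic orbits of piecewise linear feedback loops, as are the counterexamples to the Kalman conjecture in control theory [4]. The upper bounds combine the small gain argument of Khammash and Pearson [5] with an inequality of the type of the complex plank theorem [1], [10].

## 1. Preliminaries

The state space $V$ is finite or countable, and bounded functions on $V$ carry the supremum norm. For real $f$ put $\operatorname{span}f=\sup f-\inf f$. Logarithms are natural unless a base is shown. Moduli, maxima and inequalities of vectors and matrices are taken entrywise. The spectral radius of a matrix $X$ is written $\operatorname{rad}X$. Recall that

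$$\operatorname{rad}X=\limsup_{k\to\infty}|\operatorname{tr}X^k|^{1/k}. \tag{1}$$

As in [14], a *stationary Markovian decision problem* (SMD) is a family $\{(P_\alpha,c_\alpha)\}$, $\alpha\in A$, of transition probabilities with bounded costs. We assume:

i. (Product property.) Given $\alpha_1,\alpha_2\in A$ and $F\subset V$, some strategy has the transitions and costs of $\alpha_1$ on $F$ and those of $\alpha_2$ off $F$.

ii. $A$ is a compact metric space, and $P_\alpha$, $c_\alpha$ are continuous in $\alpha$ in norm.

iii. Each $P_\alpha$ is quasi-compact with one ergodic set, and
$$\rho:=\sup\{|\lambda| : \lambda\in\sigma(P_\alpha),\ \lambda\ne1,\ \alpha\in A\}<1 .$$

A sensitive optimal strategy then exists by [14, lemma 4 and theorem 5].

A *randomized strategy* is a transition probability $Q$ such that each row $Q(u,\cdot)$ is a convex combination of rows $P_\alpha(u,\cdot)$. For finite $V$ let $\rho^*$ be the supremum of the spectral radii of all such $Q$, acting on functions modulo constants. Clearly $\rho\le\rho^*$.

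The successive approximations are $V_0=0$, $V_{n+1}=\min_\alpha(c_\alpha+P_\alpha V_n)$. Put $D_n=V_{n+1}-V_n$. The number $D_{n+1}(u)$ lies between $P_{\alpha}D_n(u)$ and $P_{\alpha'}D_n(u)$, where $\alpha,\alpha'$ are the minimizers at $u$ in the two steps involved. Hence there are randomized strategies $Q_n$ with

$$D_n=Q_n\cdots Q_1D_0 . \tag{2}$$

The *rate* of the SMD is
$$r:=\limsup_{n\to\infty}(\operatorname{span}D_n)^{1/n}.$$

By (2) the intervals $[\inf D_n,\sup D_n]$ are nested, so $r\le1$. If $r<1$ they shrink to a point $g$. Summing $D_n-g$ then shows that $V_n-ng$ tends to a solution $w$ of $g+w=\min_\alpha(c_\alpha+P_\alpha w)$, and that $\limsup\|V_n-ng-w\|^{1/n}=r$.

The costs in our examples come from the next lemma.

**Lemma 1.** Let the family $\{P_\alpha\}$ satisfy i–iii, and let $0<r<1$. Let $f_0,f_1,\dots$ be real bounded functions, $f_0$ not constant, such that for some $M\ge1$ and all $n$
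$$\max_\alpha P_\alpha f_n-f_{n+1}\ \text{ is constant},\qquad f_{n+M}=r^Mf_n .$$
Then the SMD with costs $c_\alpha=g+f_0-P_\alpha f_0$, where $g=\operatorname{span}f_0$, satisfies i–iii and has rate $r$.

*Proof.* The costs are nonnegative and inherit i and ii. Since
$$\min_\alpha\big(c_\alpha+P_\alpha(f_0-f)\big)=g+f_0-\max_\alpha P_\alpha f,$$
induction gives $V_n=f_0-f_n+\text{constant}$. So $\operatorname{span}D_{n+M}=r^M\operatorname{span}D_n$. These spans are not all zero, because $f_M-f_0=(r^M-1)f_0$ is not constant. □

In this SMD every strategy has average costs $g$, and bias $f_0$ up to a constant that depends on the strategy. So $V_n-ng$ tends to the bias of a sensitive optimal strategy, up to a constant.

## 2. Existence of slowly converging problems with a small spectrum

**Example.** Fix $k\ge1$, $0<\beta<1$ and real numbers $h_{jm}$ with
$$|h_{jm}|\le(1-\beta)/3,\qquad j=1,2,\quad m=1,\dots,k. \tag{3}$$
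Write $j'=3-j$. There are $4k+3$ states: $0,1,2$ and the triples $(j,m,b)$ with $b=\pm1$.

With probability $\beta$ the system moves on:
$$0\to0,\qquad j\to(j,1,b),\qquad (j,m,b)\to(j,m+1,b),$$
where $(j,k+1,b)$ stands for $0$. The sign $b$ is chosen by the controller in the states $j=1,2$, and there are no other decisions. The remaining mass $1-\beta$ is divided equally over $0,1,2$, except that in state $(j,m,b)$ an amount $bh_{jm}$ is shifted from $0$ to $j'$.

We take $A=[-1,1]^2$, where $\alpha_j$ is the mean of the sign chosen in $j$. Thus $A$ contains all randomized strategies.

Modulo constants, $P_\alpha$ is the operator $T_\alpha f=P_\alpha f-(P_\alpha f)(0)$ on the functions with $f(0)=0$:

$$\begin{aligned}(T_\alpha f)(j)&=\beta\sum_{b=\pm1}\tfrac12(1+b\alpha_j)f(j,1,b),\\ (T_\alpha f)(j,m,b)&=\beta f(j,m+1,b)+bh_{jm}f(j').\end{aligned} \tag{4}$$

Put
$$G_j(z)=\sum_{m=1}^k\beta^mh_{jm}z^{m+1}.$$
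If $f=zT_\alpha f$, backward substitution in $m$ shows that $f$ is determined by $f(1),f(2)$, and that $f(j)=\alpha_jG_j(z)f(j')$. Hence

$$1/z \text{ is an eigenvalue of } T_\alpha\ \Longrightarrow\ |G_1(z)G_2(z)|\ge1. \tag{5}$$

A stationary strategy sees only the product $G_1G_2$. We shall give $G_1$ a factor close to $e^{\gamma z}$ and $G_2$ a factor close to $e^{-\gamma z}$. These cancel in the product. The successive approximations, however, can send a slow oscillation through $G_1$ and a fast one through $G_2$, so that both factors amplify.

**Theorem 2.** Let $0<r<1$. For all $N\ge N_0(r)$ there is an SMD with $N$ states, satisfying i–iii, that has rate $r$ and
$$\rho^*\le\frac{130}{\sqrt{1-r}}\cdot\frac{\log N}{N}.$$
It has only two decision states, each with two pure actions.

*Proof.* Let $M$ be the least even integer with $M\ge\pi\sqrt{2/(1-r)}$, and put $\theta=2\pi/M$. Then
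$$M\ge6,\qquad M+1\le7.5/\sqrt{1-r},\qquad \kappa:=(\cos\theta)/r>1.$$
Fix $\beta$ with $1/\kappa<\beta<1$. Below, $C$ denotes constants that depend on $r$ only.

*Two periodic sequences.* For $n\in\mathbb Z$ let
$$y_1(n)=\cos n\theta-\cos\theta,\qquad y_2(n)=(-1)^n(1+\cos n\theta),\qquad a_j=|y_j|.$$
Expand $M$-periodic sequences as $y(n)=\sum_{\omega^M=1}\hat y(\omega)\omega^{-n}$. Then $\hat y_1$ vanishes outside $\Omega_1=\{1,e^{i\theta},e^{-i\theta}\}$, and $\hat y_2$ vanishes outside $\Omega_2=-\Omega_1$. These two sets are disjoint. Moreover
$$a_2(n)=1+\cos n\theta,\qquad a_1(n)=-y_1(n)+2(1-\cos\theta)\,1_{\{M\mid n\}} .$$
So $\hat a_{j'}$ has no zero on $\Omega_j$, for $j=1,2$.

*The polynomials.* Let $L$ be large, $\gamma=(M+1)\log L$, and $E_L(w)=\sum_{\ell\le L}w^\ell/\ell!$. For $|w|\le L/4$,

$$|E_L(w)e^{-w}-1|\le e^{|w|}\,4^{-L-1}e^{4|w|}\le\tfrac14\big(e^{5/4}/4\big)^L\le\tfrac14 . \tag{6}$$

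Define
$$G_1(z)=z^2p_1(z)E_L(\gamma z),\qquad G_2(z)=z^2p_2(z)E_L(-\gamma z).$$
Here $p_j$ is the polynomial of degree less than $M$ for which $G_j(\omega/r)$ equals $\hat y_j(\omega)/\hat a_{j'}(\omega)$ on $\Omega_j$, and $p_j(\omega/r)=0$ at the other $M$-th roots of unity. The data are symmetric under conjugation, so $p_j$ is real. By construction

$$G_j(\omega/r)\,\hat a_{j'}(\omega)=\hat y_j(\omega)\qquad\text{whenever }\omega^M=1. \tag{7}$$

For $\omega\in\Omega_j$, the factor $E_L$ in $G_j(\omega/r)$ has modulus at least $\frac34e^{\gamma\kappa}$, by (6). By Fourier inversion all coefficients of $p_j$ are at most $Ce^{-\gamma\kappa}$ in modulus.

Take $k=L+M$, and let $\beta^mh_{jm}$ be the coefficient of $z^{m+1}$ in $G_j$. Replacing all coefficients by their moduli and evaluating at $1/\beta$ gives
$$|h_{jm}|\le Ce^{-\gamma\kappa}e^{\gamma/\beta}.$$
This tends to zero as $L\to\infty$, so (3) holds for large $L$.

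*The spectrum.* For $|z|\le L/(4\gamma)$, (6) gives $|E_L(\gamma z)E_L(-\gamma z)|<2$. Therefore
$$|G_1(z)G_2(z)|\le C\big(L^{M+1}e^{-\gamma\kappa}\big)^2=CL^{2(M+1)(1-\kappa)}<1$$
for large $L$. By (5), $\rho^*\le4\gamma/L$.

Given $N$, take $L=\lfloor(N-3)/4\rfloor-M$, and add at most three states that have the same row as state $0$ and are never entered. They contribute only the eigenvalue $0$. We obtain $\rho^*\le(16+o(1))(M+1)\log N/N$. For large $N$ this gives the stated bound, and also iii.

*The orbit.* Put $x_j(n)=r^na_j(n)$ for $n\in\mathbb Z$. By (7),

$$\sum_{m=1}^k\beta^mh_{jm}\,x_{j'}(n-m)=r^{n+1}y_j(n+1). \tag{8}$$

Let $f_n$ vanish at $0$ and at the added states, and put
$$f_n(j)=x_j(n),\qquad f_n(j,m,b)=b\sum_{\ell=m}^k\beta^{\ell-m}h_{j\ell}\,x_{j'}(n+m-\ell-1).$$
By (4), $T_\alpha f_n=f_{n+1}$ outside the states $1,2$, for every $\alpha$. In state $j$, the maximum of $T_\alpha f_n$ over $\alpha$ is the modulus of the left side of (8), which is $x_j(n+1)$. Thus $\max_\alpha T_\alpha f_n=f_{n+1}$. Also $f_{n+M}=r^Mf_n$ and $f_0(1)\ne f_0(0)$. Lemma 1 completes the proof. □

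On an infinite state space the spectrum can be reduced to $\{0,1\}$. We use an entire function that omits the value 1.

**Theorem 3.** For every $r\in(0,1)$ there is an SMD on a countable state space, satisfying i–iii, that has rate $r$ and $\rho=0$. It has two strategies, which differ in one state, and both transition operators are compact.

*Proof.* Let $E(x)=\exp(b_1x+b_2x^2)=\sum_\ell e_\ell x^\ell$, where
$$b_1+b_2=\tfrac23\log2,\qquad b_1-b_2=2\pi/\sqrt3.$$
Then $E(e^{\pm2\pi i/3})=-E(1)/2$. So the sums of the $e_\ell$ over $\ell\equiv0,1,2\pmod 3$ are

$$0,\qquad E(1)/2,\qquad E(1)/2. \tag{9}$$

Cauchy's estimate on the circle $|x|=\sqrt\ell$ shows that $|e_\ell|(\ell!)^{1/4}$ is bounded, say by $C$.

Fix $\beta\in(r,1)$ and an integer $k\ge2$. Put $w_m=\lceil m/k\rceil^{-1/(4k)}$. This sequence decreases to zero, and $w_1\cdots w_{\ell k}=(\ell!)^{-1/4}$. Define $h_m$ by
$$G(z):=1-E\big((rz)^k\big)=\sum_{m\ge1}\beta^mw_1\cdots w_{m-1}h_mz^{m+1}.$$
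Then $|h_m|\le C(r/\beta)^k$. Choose $k$ so large that this is at most $(1-\beta)/2$.

The states are $*,0,1,2,\dots$. With probability $\beta$ the system moves on:

- from $0$ to $0$;
- from $*$ to state $\alpha$, where $\alpha\in A=\{0,1\}$ is the strategy;
- from $m\ge1$ to $m+1$ with conditional probability $w_m$, and otherwise to $0$.

The remaining mass is divided equally over $0$ and $*$, except that in state $m\ge1$ an amount $h_m$ is shifted from $0$ to $*$. With $T_\alpha$ defined as before,
$$(T_\alpha f)(*)=\alpha\beta f(1),\qquad (T_\alpha f)(m)=\beta w_mf(m+1)+h_mf(*).$$

Each $P_\alpha$ is the sum of an operator of finite rank and a shift whose weights tend to zero. So it is compact, and its nonzero spectral values are eigenvalues.

Let $f=zT_\alpha f$ be bounded. Iterate the equation for $f(m)$; the remainder tends to zero because $w_m\to0$. We find that $f$ is determined by $f(*)$, and that $f(*)=\alpha G(z)f(*)$. Since $E$ has no zeros, $\alpha G(z)\ne1$, so $f=0$. Hence $\sigma(P_\alpha)=\{0,1\}$, and only the constants are invariant. This gives iii with $\rho=0$.

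For $n\in\mathbb Z$ let $x(n)=r^n$ if $3k$ divides $n$, and $x(n)=0$ otherwise. The convolution of the coefficients of $G$ with $x$, taken at $n$, is
$$-r^n\sum_{\ell\ge1,\ \ell k\equiv n\ (\mathrm{mod}\ 3k)}e_\ell .$$
By (9) and $e_0=1$, this equals $r^n$ if $3k$ divides $n$ and is nonpositive otherwise. Its positive part is therefore $x(n)$. Put
$$f_n(0)=0,\qquad f_n(*)=x(n),\qquad f_n(m)=\sum_{\ell\ge m}\beta^{\ell-m}w_m\cdots w_{\ell-1}h_\ell\,x(n+m-\ell-1).$$
Each $f_n$ is bounded, because $w_m\cdots w_{m+q-1}\le w_1\cdots w_q$ decays faster than geometrically in $q$. Direct substitution gives $\max_\alpha T_\alpha f_n=f_{n+1}$, and lemma 1 applies with $M=3k$. □

## 3. Upper bounds on a finite state space

We now show that the order $\log N/N$ in theorem 2 cannot be lowered. Throughout, $N\ge2$ and
$$K:=14\sqrt{N\log N}.$$

Rump [12] has an inequality like the next one with a factor of order $N$. For the sharp bound we need a smaller power of $N$. The idea of maximizing a product of linear forms and then locating its zeros is that of Ortega-Moreno's proof [10] of Ball's theorem [1].

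**Lemma 4.** Let $X$ be a complex $N\times N$ matrix and $\eta>0$. If $\det(I-\operatorname{diag}(d)X)\ne0$ for all $d\in\mathbb C^N$ with $\max|d_u|\le\eta$, then $\operatorname{rad}|X|\le K/\eta$.

*Proof.* Assume $\lambda=\operatorname{rad}|X|>0$, and let $y\ge0$ be an eigenvector of $|X|$ for $\lambda$. Let its support have $n\le N$ elements. On this support define $Y_{uv}=X_{uv}y_v/y_u$. Every row of $|Y|$ has sum $\lambda$.

Put $p=\log_2(2N)$. Then $2\le p\le N$, $p\le3\log N$ and $N^{1/p}\le2$. Let $x$ maximize the modulus of $\Phi(x)=\prod_u(Yx)_u$ subject to $\sum|x_v|^p=n$. Then $\Phi(x)\ne0$ and $|x_v|\le2$. By homogeneity, for every $x'$,

$$\left|\frac{\Phi(x')}{\Phi(x)}\right|\le\Big(\frac1n\sum|x'_v|^p\Big)^{n/p}\le\exp\frac{\sum|x'_v|^p-n}{p}. \tag{10}$$

Fix $u$, and choose $\xi$ with entries of modulus one such that $(Y\xi)_u=\lambda$. Let $|\zeta|\le\delta:=(pN)^{-1/2}$; note that $\delta\le1/p$. Taylor's formula gives a complex number $a$, independent of $\zeta$, with
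$$\sum|x_v+\zeta\xi_v|^p\le n+p\operatorname{Re}(a\zeta)+\tfrac12p^2|\zeta|^2\sum(|x_v|+|\zeta|)^{p-2}.$$
By the inequalities of Hölder and Minkowski, the last sum is at most $n(1+|\zeta|)^{p-2}\le en$. So by (10) the entire function
$$\psi(\zeta)=e^{-a\zeta}\,\Phi(x+\zeta\xi)/\Phi(x)$$
satisfies $|\psi|\le e^{e/2}<4$ on $|\zeta|\le\delta$. Since $\psi(0)=1$, Jensen's formula shows that $\psi$ has no zero in $|\zeta|<\delta/4$. But $\psi$ vanishes at $-(Yx)_u/\lambda$. Hence $|(Yx)_u|\ge\lambda\delta/4$ for every $u$.

Put $d_u=x_u/(Yx)_u$ on the support of $y$, and $d_u=0$ elsewhere. Then $\det(I-\operatorname{diag}(d)X)=0$, so
$$\eta<\max|d_u|\le8\sqrt{pN}/\lambda\le K/\lambda.\qquad\square$$

The next lemma, a form of Bernstein's estimate, passes from real to complex weights.

**Lemma 5.** Let $F(d,z)=\sum_J d^Jz^{|J|}F_J(z)$ be a finite sum over multi-indices $J$, with each $F_J$ holomorphic near the disc $|z|\le s$. If $|F|\le C$ for $d\in[0,1]^N$ and $|z|\le s$, then $|F|\le C$ for complex $d$ with $\max|d_u|\le1$ and $|z|\le s/7$.

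*Proof.* For $|\zeta_u|\le1$ put $d_u(w)=\frac12+\frac14(\zeta_u/w+\bar\zeta_uw)$. If $|w|=1$ then $d_u(w)\in[0,1]$. For $|z|\le s$ the function $w\mapsto F(d(w),wz)$ is holomorphic near the closed unit disc, because the factors $w^{|J|}$ cancel the poles. By the maximum principle it is bounded by $C$ at $w=1/7$.

As $\zeta_u$ varies, $d_u(1/7)$ fills an ellipse with centre $1/2$ and semi-axes $(7\pm\frac17)/4>3/2$. This ellipse contains the unit disc. □

We also use Kingman's convexity inequality [6] in the following form. If $X$ is a bounded random nonnegative matrix and $\bar X_{uv}=\exp \mathbb E\log X_{uv}$, then

$$\operatorname{rad}\bar X\le\exp\mathbb E\log\operatorname{rad}X. \tag{11}$$

Indeed, the geometric mean is multiplicative and superadditive. So
$$\operatorname{tr}\bar X^k\le\exp\mathbb E\log\operatorname{tr}X^k\le N(\exp\mathbb E\log\operatorname{rad}X)^k,$$
and (1) applies.

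**Lemma 6.** Let $R,\Delta$ be $N\times N$ matrices, and put
$$R(d)=R+\operatorname{diag}(d)\Delta,\qquad B=\sum_{m\ge1}t^m|\Delta R^{m-1}|.$$
Then $\operatorname{rad}B<1$ in each of the following cases:

i. $\operatorname{rad}R(d)\le1$ for all $d\in[0,1]^N$, and $t=\log N/(200N)$;

ii. $\operatorname{rad}R(d)\le1$ for all $d\in\{0,1\}^N$, and $t=1/(500N\sqrt{\log N})$.

*Proof.* For $|z|<1$ put $G(z)=z\Delta(I-zR)^{-1}$. Then

$$\det(I-zR(d))=\det(I-zR)\,\det(I-\operatorname{diag}(d)G(z)). \tag{12}$$

Each entry of $G$ has the form
$$G_{uv}(z)=c\,z\prod_\zeta(z-\zeta)\Big/\prod_\lambda(1-\lambda z),$$
with fewer than $N$ numbers $\zeta$, where $\lambda$ runs over the $N$ eigenvalues of $R$.

For $s<1$ let $\mu_{uv}(s)$ be the geometric mean of $|G_{uv}|$ over the circle $|z|=s$. It is given by Jensen's formula. To bound $B_{uv}$, majorize the Taylor coefficients of each factor and use $(1-t)^{-1}\le e^{2t}$. We obtain

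$$\mu_{uv}(s)=|c|\,s\prod_\zeta\max(s,|\zeta|),\qquad B_{uv}\le|c|\,t\,e^{2Nt}\prod_\zeta(t+|\zeta|). \tag{13}$$

*Case i.* Apply lemma 5 to $z^k\operatorname{tr}R(d)^k$, with $s=1$. It gives $|\operatorname{tr}R(d)^k|\le N7^k$ whenever $\max|d_u|\le1$. So $\operatorname{rad}R(d)\le7$ for these $d$, by (1).

By (12) and lemma 4, $\operatorname{rad}|G(z)|\le K$ on $|z|=1/8$. By (11), $\operatorname{rad}\mu(1/8)\le K$. Since $t+|\zeta|\le(1+8t)\max(1/8,|\zeta|)$, (13) gives $B\le8te^{10Nt}\mu(1/8)$. Hence
$$\operatorname{rad}B\le8tKe^{10Nt}=0.56\,(\log N)^{3/2}N^{-0.45}<1,$$
because $x^{3/2}e^{-0.45x}<1.4$ for all $x\ge0$.

*Case ii.* Let
$$H(z)=I-\operatorname{diag}(e^{z\Delta_{uu}})(I-G(z)),\qquad F(d,z)=\det(I-\operatorname{diag}(d)H(z)).$$
For $d\in\{0,1\}^N$, (12) gives $F(d,z)=q_d(z)/q_0(z)$, where
$$q_d(z)=e^{z\operatorname{tr}R(d)}\det(I-zR(d))=\prod_\lambda(1-\lambda z)e^{\lambda z}$$
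and the product is over the eigenvalues of $R(d)$. Now $|\log((1-w)e^w)|\le|w|^2$ for $|w|\le\frac12$. Therefore
$$|F(d,z)-1|\le e^{2N|z|^2}-1,\qquad |z|\le\tfrac12 .$$
This extends to $d\in[0,1]^N$, since $F$ is affine in each $d_u$.

As $H(0)=0$, the expansion in principal minors shows that $F-1$ has the form required in lemma 5. Hence $|F-1|\le e^{98N|z|^2}-1$ for $\max|d_u|\le1$ and $|z|\le1/14$. Also $F(0,z)=1$. By Schwarz's lemma, $F(d,z)\ne0$ when $\max|d_u|\le e^{-98N|z|^2}$. Lemma 4 gives $\operatorname{rad}|H(z)|\le Ke^{98N|z|^2}$.

Let a prime denote the off-diagonal part of a matrix. For $u\ne v$ we have $H_{uv}=e^{z\Delta_{uu}}G_{uv}$, whose geometric mean on $|z|=s$ is $\mu_{uv}(s)$. So by (11),

$$\operatorname{rad}\mu'(s)\le Ke^{98Ns^2},\qquad s\le1/14. \tag{14}$$

We average this over the radius. Let $Z>0$ be a random variable with $\Pr(Z>x)=t/(t+x)$. Then $\mathbb E\log\max(Z,a)=\log(t+a)$ for $a\ge0$. Let $S$ be the point nearest to $Z$ in the interval $[s_0,s_1]=[1/(14\sqrt N),\,1/14]$. From $\max(Z,a)\le\max(S,a)\max(1,Z/s_1)$ we get
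$$\log(t+a)\le\mathbb E\log\max(S,a)+14t.$$
Together with (13) and $S\ge s_0$, this gives
$$B_{uv}\le(t/s_0)\,e^{16Nt}\exp\mathbb E\log\mu_{uv}(S).$$
Furthermore
$$\mathbb ES^2\le s_0^2+\int_0^{s_1}\frac{2xt}{t+x}\,dx\le s_0^2+2ts_1,$$
so $98N\,\mathbb ES^2\le\frac12+14Nt$. Using (11), (14) and $Nt\le1/400$, we find
$$\operatorname{rad}B'\le14\sqrt N\,tK\,e^{1/2+30Nt}\le0.392\,e^{0.575}<0.7 .$$

Finally, by (12), $1-G_{uu}$ is a quotient of two products of $N$ factors $1-\lambda z$ with $|\lambda|\le1$. Hence
$$B_{uu}\le\Big(\frac{1+t}{1-t}\Big)^N-1\le e^{3Nt}-1<0.01.$$
So $B\le B'+0.01\,I$, and $\operatorname{rad}B<1$. □

**Theorem 7.** Consider an SMD with $N\ge2$ states that satisfies i–iii of section 1. For every sequence $Q_1,Q_2,\dots$ of randomized strategies and every real $f$,
$$\limsup_{n\to\infty}\big(\operatorname{span}Q_n\cdots Q_1f\big)^{1/n}\le\min\Big\{\frac{200\,\rho^*N}{\log N},\ 500\,\rho N\sqrt{\log N}\Big\}.$$
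The rate $r$ obeys the same bound. If $\rho=0$, then $V_n-ng$ does not depend on $n$ for $n\ge N$.

*Proof.* For the first bound take $\tau>\rho^*$ and $t$ as in case i of lemma 6. For the second take $\tau>\rho$ and $t$ as in case ii.

Fix a state $u_0$. For a transition matrix $Q$ put $\tilde Qf=(Qf-f(u_0)\mathbf 1)/\tau$. The matrix $\tau\tilde Q$ annihilates constants and agrees with $Q$ modulo constants. Its spectral radius is therefore that of $Q$ modulo constants.

Fix $\alpha_0\in A$, and put
$$R=\tilde P_{\alpha_0},\qquad\Delta_\alpha=\tilde P_\alpha-R,\qquad B_\alpha=\sum_{m\ge1}t^m|\Delta_\alpha R^{m-1}|.$$
The matrix $R+\operatorname{diag}(d)\Delta_\alpha$ belongs to a randomized strategy if $d\in[0,1]^N$. By the product property it belongs to a strategy in $A$ if $d\in\{0,1\}^N$. So lemma 6 gives $\operatorname{rad}B_\alpha<1$ for all $\alpha$. By continuity and compactness, the nonnegative matrices $(I-B_\alpha)^{-1}$ are bounded in $\alpha$.

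Let $f_n=\tilde Q_n\cdots\tilde Q_1f$ and $x_n=f_{n+1}-Rf_n$. Then

$$|x_n|\le\max_\alpha|\Delta_\alpha f_n|,\qquad f_n=R^nf+\sum_{m=1}^nR^{m-1}x_{n-m}. \tag{15}$$

Put $\xi_n=\max_{k\le n}t^k|x_k|$. Since $\sum t^m\|R^m\|<\infty$, (15) gives
$$\xi_n\le C\mathbf 1+\max_\alpha B_\alpha\xi_n$$
with $C$ independent of $n$. Row $u$ of $B_\alpha$ depends only on row $u$ of $P_\alpha$. By compactness and the product property, one $\alpha$ attains the maximum in all rows. For this $\alpha$ we have $\xi_n\le C(I-B_\alpha)^{-1}\mathbf 1$.

Thus $t^nx_n$ is bounded, and by (15) so is $t^nf_n$. Hence $\operatorname{span}Q_n\cdots Q_1f=O((\tau/t)^n)$. Letting $\tau$ decrease to $\rho^*$ or $\rho$ proves the inequality, and (2) transfers it to $r$.

If $\rho=0$, apply the inequality to periodic sequences. It shows that every finite product of randomized strategies is nilpotent modulo constants. By Levitzki's theorem [11], a semigroup of nilpotent matrices can be made simultaneously strictly triangular. So every product of $N$ randomized strategies maps all functions to constants, and $D_n=g$ for $n\ge N$ by (2). □

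For $0\le x<1$, let $r(N,x)$ be the supremum of the rates of all SMDs with $N$ states that satisfy i–iii and $\rho^*\le x$.

**Theorem 8.** There is an $N_0$ such that for all $N\ge N_0$ and $0\le x<1$,
$$\min\Big\{\frac12,\ \frac{xN}{400\log N}\Big\}\le r(N,x)\le\min\Big\{1,\ \frac{200\,xN}{\log N}\Big\}.$$
Moreover, $r(N,x_N)\to1$ whenever $x_NN/\log N\to\infty$.

*Proof.* The upper bound is theorem 7, and the last statement follows from theorem 2.

For the lower bound let $x>0$, and take the problem of theorem 2 with rate $\frac12$. It has $\rho^*\le200\log N/N$. Put $\varepsilon=\min\{1,xN/(200\log N)\}$, and let the system follow $P_\alpha$ with probability $\varepsilon$ and jump to state $0$ otherwise. This multiplies every $T_\alpha$ by $\varepsilon$, so the new problem has $\rho^*\le x$. Lemma 1, applied to the functions $\varepsilon^nf_n$, supplies costs for which its rate is $\varepsilon/2$. □

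**Remark.** Theorem 7 needs the restriction to one ergodic set, as a variant of the example in [14] shows. Let states 1 and 2 be absorbing, with costs 0 and 1. In state 0, at cost $-\sqrt\alpha$ with $\alpha\in[0,1]$, move to 2 with probability $\alpha$ and otherwise to 1. Every $P_\alpha$ has spectrum $\{0,1\}$, and $g(0)=0$. Yet $V_n(0)=-1/(4(n-1))$ for $n\ge2$, so the convergence is not geometric.

One gap remains. If only $\rho$ is bounded and nothing is assumed about $\rho^*$, our results place the largest possible ratio $r/\rho$ between constant multiples of $N/\log N$ and $N\sqrt{\log N}$. We have not determined its exact order.
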